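\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
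\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\Unif}{Unif}
\allowdisplaybreaks

\title{The Minimax Cost of Post-Training under a Margin:\\ The Base Model Barrier Is Polynomial in the Response Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many reward queries are needed to post-train a linear autoregressive model whose correct responses, of length $N$ over $k$ tokens, have margin $\gamma$. When the base model gives the correct response likelihood at least $\alpha$, Mousavi-Hosseini and Erdogdu (2026) reach error $\varepsilon$ with $\tilde\cO((\varepsilon^{-1}+\min\{\alpha^{-1},k^N\})/\gamma^2)$ outcome rewards. We prove that the minimax number is $\Theta((\varepsilon^{-1}+m/J(m))/\gamma^2)$ with $m=\min\{\alpha^{-1},L\}$. Here $L$ is the largest number of responses to one context that the margin permits, and $J(m)$ is the radius of a Hamming ball with $m$ points. A token-level variant of policy gradient attains this bound with the optimal $\cO(1/(\gamma^2\varepsilon))$ contexts. For fixed $k$ and $\gamma$, the cost of leaving the support of the base model drops from $k^N$ to $\Theta(N^{\Delta(\gamma)})$, and we compute the degree $\Delta(\gamma)=\gamma^{-2}-\frac12\log(1/\gamma)+\cO(1)$ exactly. We also characterize the cost of improving on the error rate of pre-training by a given factor. For process rewards, we reduce the dependence on length from a multiplicative $N$ to an additive $\log N$ and prove a matching lower bound.
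\end{abstract}

\section{Introduction}

Reinforcement learning with a verifier can only reinforce responses that are actually generated. It is therefore natural to suspect that post-training is confined to what the base model can already produce, and there is empirical evidence for this view~\cite{yue}. Theoretical work expresses the same limitation through the \emph{coverage} of the base model~\cite{foster,chen,curriculum}.

Mousavi-Hosseini and Erdogdu~\cite{mhe} quantified the limitation for linear autoregressive models with a token-level margin $\gamma$. Suppose that responses have $N$ tokens from an alphabet of size $k$, and that on most contexts the base model produces the correct response with probability at least $\alpha$. Their variant of policy gradient (PG) reaches error $\varepsilon$ with
\begin{equation}\label{eq:old}
\tilde\cO\Big(\frac{\varepsilon^{-1}+\min\{\alpha^{-1},k^N\}}{\gamma^2}\Big)
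\end{equation}
outcome rewards \cite[Corollary~5]{mhe}. The term $k^N$, paid when the base model is uninformative, is their \emph{base model barrier}. They also give a lower bound, but it is stated for $\gamma<1/N$, so the margin has to shrink as the response grows. Even in that range it falls short of \eqref{eq:old} by a factor that can be as large as $N$, and it accounts for the term $1/(\gamma^2\varepsilon)$ only as a number of contexts. This leaves the following question open.
\begin{center}
\textbf{Q1.} \emph{How many outcome rewards does post-training need, as a function of $N,k,\gamma,\alpha$ and $\varepsilon$?}
\end{center}
We answer it up to absolute constants. For long responses the answer can be exponentially smaller than \eqref{eq:old}. The reason is that a response which is hard to find is also informative. Imagine decoding greedily while taking a gradient step after each token. If the correct response departs from the greedy choice at $j$ positions, then it lies in a known list of at most $(Nk)^j$ responses, and finding it yields at least $j$ Perceptron-type updates. The margin allows only $\cO(1/\gamma^2)$ such updates in the entire run. Cheap searches may thus occur often, while expensive searches must be rare, and no search is more than polynomial in $N$.

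The base model is itself trained on labeled data, which suggests a second question.
\begin{center}
\textbf{Q2.} \emph{How many outcome rewards does it take to beat the error rate of pre-training by a factor $G$?}
\end{center}
The cost of exploration turns out to be $(Nk/G)^{\Theta(G)}/\gamma^2$, until $G$ reaches $\min\{N,1/\gamma^2\}$. So the barrier is exponential in the desired improvement, and every constant-factor improvement has polynomial cost.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reward & Upper bound in \cite{mhe} & Lower bound in \cite{mhe} & This paper\\
\midrule
Outcome & $\tilde\cO\big(\frac{\varepsilon^{-1}+(\alpha^{-1}\wedge k^N)}{\gamma^2}\big)$ & $\tilde\Omega\big(\frac{\alpha^{-1}\wedge k^N}{\gamma^2}\big)$ if $\gamma<\frac1N$ & $\Theta\big(\frac{\varepsilon^{-1}+m/J(m)}{\gamma^2}\big)$\\[5pt]
Outcome, $\alpha=0$, fixed $k,\gamma$ & $\tilde\cO(\varepsilon^{-1}+k^N)$ & none & $\Theta_{k,\gamma}(\varepsilon^{-1}+N^{\Delta(\gamma)})$\\[5pt]
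Process & $\tilde\cO\big(\frac{\varepsilon^{-1}+N(\alpha^{-1}\wedge k)}{\gamma^2}\big)$ & none & $\Theta\big(\frac{\varepsilon^{-1}+\log N+(\alpha^{-1}\wedge k)}{\gamma^2}\big)$\\
\bottomrule
\end{tabular}
\caption{Expected number of reward queries for error $\varepsilon$, where $m=\alpha^{-1}\wedge L$. In the last row $\alpha$ is a per-token likelihood. Our lower bounds hold for all $N\ge1$, $k\ge2$, $\gamma^2\le1/5$, $\varepsilon\le1/8$ and $\alpha\le1/2$.}
\label{tab:results}
\end{table}

\subsection{Our Contributions}
Table~\ref{tab:results} compares our bounds with the previous ones.
\begin{itemize}
\item In Section~\ref{sec:cond}, we give a variant of PG that learns on contexts of base likelihood $1/m$ with only $\lceil m/J(m)\rceil$ rollouts per context. Its guarantee has no logarithmic overhead (Theorem~\ref{thm:cond}).
\item In Section~\ref{sec:uncond}, we prove the main upper bound (Theorem~\ref{thm:main}), in which $k^N$ is replaced by $L$. We show that $L=(Nk\gamma^2)^{\Theta(1/\gamma^2)}$ for $5\le1/\gamma^2\le N$, and we find its exact polynomial degree in $N$ for every $\gamma\le 1$ (Theorem~\ref{thm:L}).
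\item In Section~\ref{sec:process}, we show that with process rewards the length enters only through an additive $\log N$ (Theorem~\ref{thm:process}).
\item In Section~\ref{sec:lower}, we prove that both query bounds are optimal up to absolute constants (Theorems~\ref{thm:lb} and~\ref{thm:lbprocess}), and we answer Q2 (Theorem~\ref{thm:joint}).
\end{itemize}

\subsection{Additional Related Works}

\paragraph{Coverage and Post-Training.}
The model, the margin assumption, the likelihood quantile and the scheme of retrying a context until it earns a reward are taken from~\cite{mhe}. Rajaraman et al.~\cite{curriculum} obtain a bound of the same additive form as \eqref{eq:old}, linear in a coverage coefficient, for general model classes and verifiers of the final answer. Rege~\cite{rege} shows that stronger access to the base model can remove an exponential barrier when that model favors the correct next token. Our polynomial bound needs no signal from the base model. Chen et al.~\cite{chen} prove that gradient steps taken during decoding improve the coverage of linear autoregressive models, and they bound the mass of uncovered responses by a term inversely proportional to the logarithm of the sampling budget. We borrow the idea of updating while decoding, and Proposition~\ref{prop:pre} is a counterpart of their coverage bounds under a margin.

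\paragraph{Mistake Bounds and Counting Responses.}
Describing a label sequence by the positions where an online learner errs is a device of Ben-David, P\'al and Shalev-Shwartz~\cite{bps}. Searching near a greedy path is known as limited discrepancy search~\cite{lds}. By the Sauer lemma for trees~\cite{bhaskar}, a class of finite Littlestone dimension generates only polynomially many responses to a prompt. Counting arguments of this kind have been used to bound sample complexity and mistakes when final answers are observed~\cite{joshi,hmm,dmm}. The coarse upper bound in Theorem~\ref{thm:L}(1) is a constructive instance of this known principle. What we add is the exact degree under a margin, the accounting that trades search cost against progress across contexts, and the resulting tight query bounds.

\paragraph{Large Steps on Separable Data.}
Large or normalized gradient steps on the logistic loss are known to behave like the Perceptron and to need only $\cO(1/\gamma^2)$ iterations~\cite{tyurin,zhang}. Our learning rate follows this line of work, and its analysis is Novikoff's argument~\cite{novikoff}.

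\paragraph{Notation.}
The symbols $\lesssim,\gtrsim,\cO,\Omega,\Theta$ hide absolute constants unless a subscript says otherwise, and a tilde also hides logarithms. Norms are Euclidean, $a\wedge b=\min\{a,b\}$, and $1/0=\infty$. We write $\cY=[k]$ with $k\ge2$, $\by_{1:i}=(y_1,\dots,y_i)$ and $\ones=(1,\dots,1)$. For an integer $j\ge0$ and a real $m\in[1,k^N]$, let
\[
V(j)=\sum_{i=0}^{j}\binom Ni(k-1)^i,\qquad J(m)=\min\{j\ge1:V(j)\ge m\},\qquad H(m)=\frac{m}{J(m)}.
\]
Thus $V(j)$ is the size of a Hamming ball in $\cY^N$. Since $k^j\le V(j)\le(Nk)^j$ for $j\le N$, we have $\log_{Nk}m\le J(m)\le\max\{1,\lceil\log_km\rceil\}$, and so $1\le H(m)\le m$. We use $T$ for the number of contexts drawn and $Q$ for the expected number of reward queries.

\section{Autoregressive Linear Models and Pre-Training}\label{sec:setup}

Contexts $\bx$ are drawn i.i.d.\ from a distribution $\mathcal D$, and each has one correct response $\by^*(\bx)\in\cY^N$. A known feature map $\phi$ with values in $\R^D$ defines the policies
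\[
p_{\bw}(\by\mid\bx)=\prod_{i=1}^Np_{\bw}(y_i\mid\bx,\by_{1:i-1}),\qquad p_{\bw}(y_i\mid\bx,\by_{1:i-1})\propto\exp\ip{\bw}{\phi(\bx,\by_{1:i})}.
\]
The \emph{error} of a learned policy $\hat p$ is $\E[1-\hat p(\by^*(\bx)\mid\bx)]$, where the expectation covers training and a fresh context. We say that $\bw$ has \emph{margin $\gamma$ along $(\bx,\by)$} if
\[
\ip{\bw}{\phi(\bx,\by_{1:i})-\phi(\bx,\by_{1:i-1},b)}\ge\gamma\qquad\text{for every position $i$ of $\by$ and every $b\ne y_i$.}
\]
We work under the assumption of~\cite{mhe}, with $\gamma\in(0,1]$.

\begin{assumption}\label{as:margin}
All features have norm at most $1$, and some $\bw^*$ with $\norm{\bw^*}\le1$ has margin $\gamma$ along $(\bx,\by^*(\bx))$ for almost every $\bx$.
\end{assumption}

All our algorithms update one token at a time. Fix $\delta\in(0,1/4]$ and let $\eta=\log(k/\delta)$. The \emph{step} on token $y_i$ is
\begin{equation}\label{eq:step}\tag{Step}
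\bw\leftarrow\bw+\frac{\eta\,\I[p<1-\delta]}{1-p}\,\nabla_{\bw}\log p_{\bw}(y_i\mid\bx,\by_{1:i-1}),\qquad p=p_{\bw}(y_i\mid\bx,\by_{1:i-1}).
\end{equation}
A step is \emph{active} if $p<1-\delta$. A \emph{sweep} over a response, or over a prefix of one, takes the steps on its tokens from left to right. The \emph{default token} at position $i$ is the most likely token under the weights reached after the first $i-1$ steps, with ties going to the smallest token. For a sweep over $\by$ that starts at $\bw$, define
\begin{align*}
\act_{\bw}(\bx,\by)&=\text{the number of active steps},\\
\dev_{\bw}(\bx,\by)&=\text{the number of positions where $y_i$ is not the default token}.
\end{align*}
The first count measures how much is learned from $\by$, and the second measures how hard $\by$ is to find. The next lemma relates them. Proofs for this section and the next are in Appendix~\ref{app:outcome}.

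\begin{lemma}\label{lem:sweep}
For all $\bw$, $\bx$ and $\by\in\cY^N$ the following hold.
\begin{enumerate}
\item $\dev_{\bw}(\bx,\by)\le\act_{\bw}(\bx,\by)$. If $\act_{\bw}(\bx,\by)=0$, then $p_{\bw}(\by\mid\bx)\ge1-N\delta$.
\item For $0\le j\le N$, exactly $\binom Nj(k-1)^j$ responses have $\dev_{\bw}(\bx,\cdot)=j$. A uniformly random one can be generated at the cost of one sweep.
\item Under Assumption~\ref{as:margin}, any succession of sweeps over correct responses or their prefixes, started from $\bzero$, contains at most $6/\gamma^2$ active steps in total.
\end{enumerate}
\end{lemma}

The lemma already shows that pre-training can cover many of the contexts that it fails to solve.

\begin{proposition}[Coverage from Pre-Training]\label{prop:pre}
Let Assumption~\ref{as:margin} hold. Starting from $\bw_0=\bzero$, sweep over $n$ i.i.d.\ labeled samples to obtain $\bw_1,\dots,\bw_n$, and draw $\tau\sim\Unif\{0,\dots,n-1\}$. Let $q^{(j)}(\cdot\mid\bx)$ be uniform on $\{\by:\dev_{\bw_\tau}(\bx,\by)\le j\}$. Then, over the samples, $\tau$ and a fresh $\bx$,
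\[
\Prob\Big(q^{(j)}(\by^*(\bx)\mid\bx)<\frac1{V(j)}\Big)\le\frac{6}{\gamma^2n(j+1)}.
\]
The probability is zero if $j\ge N\wedge\lfloor6/\gamma^2\rfloor$.
\end{proposition}

For comparison, any pre-training method that outputs a policy of the form $p_{\bw}$ may leave a fraction of order $1/(\gamma^2n)$ of the contexts with likelihood at most $k^{-N}$ \cite[Theorem~12]{mhe}. The policy $q^{(j)}$ is not of that form, because its weights change during decoding.

\section{Policy Gradient with Outcome Rewards}\label{sec:outcome}

The learner now sees unlabeled contexts and can query the outcome reward $r(\bx,\by)=\I[\by=\by^*(\bx)]$. Like the PG update of~\cite{mhe}, Algorithm~\ref{alg:or} ascends the log-likelihood of rewarded responses without importance weights. It differs in two ways. The gradient is applied token by token, and the behavior policy has a component that searches among responses with few deviations.

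\begin{algorithm}[h]
\caption{Token-level PG with outcome rewards}\label{alg:or}
\textbf{Input:} a policy $q$, a real $m\in[1,k^N]$, and integers $M,T\ge1$. Set $\bw_0=\bzero$ and $\delta=1/(4NT)$.

For $t=0,\dots,T-1$, receive $\bx_t$ and do the following.
\begin{enumerate}
\item Form the behavior policy
\[
\mu_t=\tfrac14p_{\bw_t}(\cdot\mid\bx_t)+\tfrac14q(\cdot\mid\bx_t)+\tfrac12\nu_t,\qquad\nu_t(\by)\propto\frac{\I[\dev_{\bw_t}(\bx_t,\by)<J(m)]}{\dev_{\bw_t}(\bx_t,\by)+1}.
\]
\item Query independent draws from $\mu_t$ until one is rewarded or $M$ have been queried.
\item If one was rewarded, sweep over it from $\bw_t$ to obtain $\bw_{t+1}$. Otherwise set $\bw_{t+1}=\bw_t$.
\end{enumerate}
\textbf{Output:} $p_{\bw_\tau}$ with $\tau\sim\Unif\{0,\dots,T-1\}$.
\end{algorithm}

To sample from $\nu_t$, first draw the number of deviations and then use Lemma~\ref{lem:sweep}(2). This takes $\cO(Nk)$ feature evaluations, as an ordinary rollout does. The output is an ordinary linear policy with fixed weights.

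\subsection{Conditional Convergence}\label{sec:cond}
We first bound the error on the contexts that $q$ covers.

\begin{theorem}[Conditional Guarantee]\label{thm:cond}
Let Assumption~\ref{as:margin} hold. Put $\cE=\{\bx:q(\by^*(\bx)\mid\bx)\ge1/m\}$ and $\pi=\Prob(\bx\in\cE)$. Algorithm~\ref{alg:or} satisfies
\begin{align}
\E\big[(1-p_{\bw_\tau}(\by^*(\bx)\mid\bx))\,\I[\bx\in\cE]\big]&\le\frac{7+48H(m)/M}{\gamma^2T},\label{eq:conderr}\\
Q&\le6T+\frac{6M+48H(m)}{\gamma^2}+(1-\pi)MT.\label{eq:condq}
\end{align}
\end{theorem}

With one query per context and $m=1/\alpha$, the error conditional on $\cE$ is at most $55/(\pi\alpha J(1/\alpha)\gamma^2T)$. The corresponding bound in \cite[Theorem~3]{mhe} is of order $\log^2(NkT\gamma^2)/(\pi\alpha\gamma^2T)$. With $M=\lceil H(m)\rceil$, the right side of \eqref{eq:conderr} is at most $55/(\gamma^2T)$, which is the rate of supervised learning. This happens even though $M$ draws from $q$ may contain the correct response with probability only about $1/J(m)$. The algorithm relies on $q$ only when the correct response has at least $J(m)$ deviations, and a success then brings at least $J(m)$ active steps.

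\subsection{Unconditional Convergence}\label{sec:uncond}
On contexts that the base model misses, we need to search only among responses that are compatible with the margin.

\begin{definition}\label{def:L}
A response $\by$ is \emph{feasible} for $\bx$ if some $\bw$ with $\norm{\bw}\le1$ has margin $\gamma$ along $(\bx,\by)$. Let $\cF(\bx)$ be the set of feasible responses. Let $L=L(N,k,\gamma)$ be the maximum of $|\cF(\bx)|$ over all dimensions and all feature maps of norm at most $1$.
\end{definition}

\begin{theorem}[Main Upper Bound]\label{thm:main}
Let Assumption~\ref{as:margin} hold, and let $\varepsilon,\theta\in(0,1)$. Suppose the base model $q_0$ and the number $\alpha\in[0,1]$ satisfy
\begin{equation}\label{eq:cover}
\Prob\big(q_0(\by^*(\bx)\mid\bx)<\alpha\big)\le(1-\theta)\varepsilon.
\end{equation}
Set $m=\alpha^{-1}\wedge L$. Take $q=q_0$ if $\alpha^{-1}\le L$, and $q(\cdot\mid\bx)=\Unif(\cF(\bx))$ otherwise. For every integer $1\le M\le\lceil H(m)\rceil$, Algorithm~\ref{alg:or} has error at most $\varepsilon$ with
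\[
T=\Big\lceil\frac{7+48H(m)/M}{\theta\gamma^2\varepsilon}\Big\rceil\qquad\text{and}\qquad Q\le6T+\frac{184H(m)}{\theta\gamma^2}.
\]
In particular, $\theta=1/2$ and $M=\lceil H(m)\rceil$ give
\begin{equation}\label{eq:main}
T\lesssim\frac1{\gamma^2\varepsilon}\qquad\text{and}\qquad Q\lesssim\frac1{\gamma^2}\Big(\frac1\varepsilon+\frac m{J(m)}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The likelihood quantile of~\cite{mhe} is $\mathcal Q_{q_0}(\varepsilon)=\sup\{\alpha:\Prob(q_0(\by^*(\bx)\mid\bx)\le\alpha)\le\varepsilon\}$. Condition \eqref{eq:cover} holds with $\alpha=\mathcal Q_{q_0}((1-\theta)\varepsilon)$, and the choice $\theta=1/\log(1/\varepsilon)$ gives the quantile used there. Since $H(m)\le\alpha^{-1}\wedge k^N$, the cases $M=1$ and $M=\lceil H(m)\rceil$ improve on Corollaries~4 and~5 of~\cite{mhe} under the same hypotheses.
\end{remark}

The size of the improvement depends on $L$. To describe it, define
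\begin{equation}\label{eq:degree}
s_0=3,\qquad s_{j+1}=s_j+\frac{4s_j}{s_j-1},\qquad\Delta(\gamma)=\max\{j\ge0:s_j\le4/\gamma^2\}.
\end{equation}

\begin{theorem}[Height of the Barrier]\label{thm:L}
Let $N\ge1$, $k\ge2$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item We have $V(\lfloor(\gamma^{-2}-1)/4\rfloor)\le L\le V(\lfloor6\gamma^{-2}\rfloor)$. Hence $L=k^N$ if $\gamma^{-2}\ge4N+1$, and
\[
(Nk\gamma^2)^{1/(9\gamma^2)}\le L\le(Nk\gamma^2)^{6/\gamma^2}\qquad\text{if }5\le\gamma^{-2}\le N.
\]
\item There is a constant $C_\gamma$, depending only on $\gamma$, such that
\[
\sum_{j=0}^{\Delta(\gamma)}\binom Nj\le L\le k^{C_\gamma}\,V(\Delta(\gamma)).
\]
Hence $L=\Theta_{k,\gamma}(N^{\Delta(\gamma)})$. Moreover, $\Delta(\gamma)=\gamma^{-2}-\frac12\log(1/\gamma)+\cO(1)$.
\end{enumerate}
\end{theorem}

Taking $\alpha=0$ in Theorem~\ref{thm:main} shows that $\cO_{k,\gamma}(\varepsilon^{-1}+N^{\Delta(\gamma)})$ outcome rewards suffice with no base model at all. This is consistent with the lower bounds of~\cite{mhe}, where the margin is so small that $L$ is itself exponential in $N$.

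\begin{remark}[Computation]
The learner does not need to know $L$. Appendix~\ref{app:impl} attains \eqref{eq:main} by solving at most $Nkm$ convex quadratic programs per context, which is polynomial in $N$, $k$ and the query bound. One can also avoid these programs. Use $m=V(\lfloor6/\gamma^2\rfloor)$ and let $q$ be uniform on $\{\by:\dev_{\bzero}(\bx,\by)\le6/\gamma^2\}$. By Lemma~\ref{lem:sweep}, each draw from $q$ then costs one sweep, and Theorem~\ref{thm:cond} applies with $\pi=1$. The number of queries remains polynomial in $N$, with degree at most $6/\gamma^2$.
\end{remark}

\section{Policy Gradient with Process Rewards}\label{sec:process}

A process reward checks a prefix: $r^*(\bx,\by_{1:i})=\I[\by_{1:i}=\by^*_{1:i}(\bx)]$. After a failed rollout, the algorithm of~\cite{mhe} verifies all $N$ tokens in turn. By Lemma~\ref{lem:sweep}, however, the default token is wrong only rarely. Algorithm~\ref{alg:pr} finds these positions by binary search, a technique also used to annotate process rewards in practice~\cite{luo}, and consults the base model only there.

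\begin{algorithm}[h]
\caption{Token-level PG with process rewards}\label{alg:pr}
\textbf{Input:} a next-token policy $q$ and integers $M,T\ge1$. Set $\bw_0=\bzero$ and $\delta=1/(4NT)$.

For $t=0,\dots,T-1$, receive $\bx_t$, set $\bw=\bw_t$, and start from an empty verified prefix. Repeat the following until the round ends, and then set $\bw_{t+1}=\bw$.
\begin{enumerate}
\item Extend the verified prefix to a response $\by$ by default tokens, taking the steps on a temporary copy of $\bw$. Query $\by$. If it is rewarded, apply these steps to $\bw$ and end the round.
\item Otherwise find the first wrong position $i$ of $\by$ by binary search.
\item Query $(\by_{1:i-1},b)$ for up to $M$ independent draws $b\sim q(\cdot\mid\bx_t,\by_{1:i-1})$. If none is rewarded, end the round. Otherwise make the rewarded prefix the verified prefix, and apply to $\bw$ the steps on its new tokens.
\end{enumerate}
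\textbf{Output:} $p_{\bw_\tau}$ with $\tau\sim\Unif\{0,\dots,T-1\}$.
\end{algorithm}

\begin{theorem}[Upper Bound for Process Rewards]\label{thm:process}
Let Assumption~\ref{as:margin} hold, let $\varepsilon,\theta\in(0,1)$ and $\alpha\in[0,1]$, and suppose that
\[
\Prob\Big(\min_{i\in[N]}q_0(y_i^*(\bx)\mid\bx,\by^*_{1:i-1}(\bx))<\alpha\Big)\le(1-\theta)\varepsilon.
\]
Take $q=q_0$ if $\alpha^{-1}\le k$, and let $q$ be uniform otherwise. With $M=\lceil\alpha^{-1}\wedge k\rceil$ and $T=\lceil13/(\theta\gamma^2\varepsilon)\rceil$, Algorithm~\ref{alg:pr} has error at most $\varepsilon$ and
\[
Q\lesssim\frac{\varepsilon^{-1}+\log N+(\alpha^{-1}\wedge k)}{\theta\gamma^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:process}. The sum $\log N+(\alpha^{-1}\wedge k)$ replaces the product $N(\alpha^{-1}\wedge k)$ of \cite[Theorem~6]{mhe}.

\section{Lower Bounds}\label{sec:lower}

Our lower bounds apply to learners that know everything except the correct responses. As in the upper bounds, the dimension $D$ is unrestricted. The proofs are in Appendix~\ref{app:lower}.

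\begin{definition}
A \emph{learner} is a randomized algorithm that is given all numerical parameters, $\phi$, $\mathcal D$ and $q_0$. It draws $T$ contexts, makes adaptive reward queries on them, and outputs an arbitrary policy. It has \emph{budget $M$} if it makes at most $M$ queries on a context for each time that context is drawn.
\end{definition}

\begin{theorem}[Lower Bound for Outcome Rewards]\label{thm:lb}
Let $N\ge1$, $k\ge2$, $\gamma^2\le1/5$, $\varepsilon\le1/8$ and $\alpha\in[0,1/2]$, and put $m=\alpha^{-1}\wedge L$. Suppose a learner with outcome rewards has error at most $\varepsilon$ on every instance that satisfies Assumption~\ref{as:margin} and has $q_0(\by^*(\bx)\mid\bx)\ge\alpha$ for all $\bx$. Then, in the worst case over these instances,
\[
T\gtrsim\frac1{\gamma^2\varepsilon}\qquad\text{and}\qquad Q\gtrsim\frac1{\gamma^2}\Big(\frac1\varepsilon+\frac m{J(m)}\Big).
\]
If the learner has budget $M$, and either $J(m)\le1/(5\gamma^2)$ or $m\le L/k$, then also $T\gtrsim(1+H(m)/M)/(\gamma^2\varepsilon)$.
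\end{theorem}

Both bounds in \eqref{eq:main} are therefore optimal up to absolute constants, with no relation imposed between $N$ and $\gamma$. Since $J(L)\le6/\gamma^2$, the minimax number of queries without a base model is $\Theta_{k,\gamma}(\varepsilon^{-1}+N^{\Delta(\gamma)})$. In the opposite regime $\gamma^{-2}\ge4N+1$, it is $\Theta((\varepsilon^{-1}+k^N/N)/\gamma^2)$.

\begin{theorem}[Lower Bound for Process Rewards]\label{thm:lbprocess}
Let $N,k,\gamma,\varepsilon,\alpha$ be as in Theorem~\ref{thm:lb}. Suppose a learner with process rewards has error at most $\varepsilon$ on every instance that satisfies Assumption~\ref{as:margin} and has $q_0(y_i^*(\bx)\mid\bx,\by^*_{1:i-1}(\bx))\ge\alpha$ for all $\bx$ and $i$. Then, in the worst case over these instances,
\[
T\gtrsim\frac1{\gamma^2\varepsilon}\qquad\text{and}\qquad Q\gtrsim\frac{\varepsilon^{-1}+\log N+(\alpha^{-1}\wedge k)}{\gamma^2}.
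\]
\end{theorem}

At a fixed margin and without a base model, the separation between the two kinds of reward is thus $N^{\Delta(\gamma)}$ against $\log N$.

\subsection{The Cost of Improving on Pre-Training}

Consider now a learner that receives $n\ge1$ labeled i.i.d.\ samples in place of $q_0$, and may use them in any way. Let $Q^*(n,\varepsilon)$ be the minimax expected number of outcome rewards that it needs for error $\varepsilon$ under Assumption~\ref{as:margin}. The labeled samples alone give an error rate of order $1/(\gamma^2n)$, so the improvement demanded of post-training is the factor $G=1/(\gamma^2n\varepsilon)$.

\begin{theorem}[Labeled Samples versus Rewards]\label{thm:joint}
Let $\gamma^2\le1/5$, $\varepsilon\le1/8$ and $G\ge1440$. Put
\[
j_-=\min\{N,\lfloor G/320\rfloor,\lfloor1/(5\gamma^2)\rfloor\},\qquad j_+=\min\{N,\lfloor12G\rfloor,\lfloor6/\gamma^2\rfloor\}.
\]
Then
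\[
\frac1{\gamma^2}\Big(\frac1\varepsilon+\frac{V(j_-)}{j_-}\Big)\lesssim Q^*(n,\varepsilon)\lesssim\frac1{\gamma^2}\Big(\frac1\varepsilon+\frac{V(j_+)}{j_+}\Big).
\]
The upper bound is attained by Algorithm~\ref{alg:or} with the base model of Proposition~\ref{prop:pre}.
\end{theorem}

Both $j_-$ and $j_+$ are of order $\min\{G,N,1/\gamma^2\}$, and $V(j)/j=(Nk/j)^{\Theta(j)}$ for $1\le j\le N$. This answers Q2. In particular, for constant $G$ the cost is polynomial in $N$, $k$, $1/\gamma$ and $1/\varepsilon$ jointly, however small the margin is.

\section{Conclusion}

We determined the minimax number of outcome and process rewards for post-training linear autoregressive models under a margin, up to absolute constants. The base model barrier persists, but its exponent is the smallest of the response length, the inverse squared margin, and the desired improvement over pre-training. For a fixed margin it is a polynomial in the length, whose degree we computed.

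The results rely on a unique correct response, a noiseless verifier and frozen features. The degree $\Delta(\gamma)$ is large for small margins, so a good base model remains valuable. Our lower bound on contexts under a budget $M$ does not cover the range in which both $J(m)>1/(5\gamma^2)$ and $m>L/k$. It would also be interesting to know whether fully on-policy updates can achieve any bound that is polynomial in $N$ without a base model.

\appendix

\section{Proofs of Sections~\ref{sec:setup} and~\ref{sec:outcome}}\label{app:outcome}

Throughout the appendices we write $d=1/\gamma^2\ge1$ and $\by_t^*=\by^*(\bx_t)$.

\subsection{Proof of Lemma~\ref{lem:sweep}}

(1) A token other than the default has probability at most $1/2<1-\delta$, so its step is active. If no step is active, the weights stay at $\bw$ and every token has probability at least $1-\delta$. Then $p_{\bw}(\by\mid\bx)\ge(1-\delta)^N\ge1-N\delta$.

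(2) Given $\bw$ and $\bx$, the default token $\hat y_i$ depends only on $\by_{1:i-1}$. Hence the map $\by\mapsto(y_i-\hat y_i\bmod k)_{i\in[N]}$ is a bijection from $\cY^N$ to $\{0,\dots,k-1\}^N$. It is inverted from left to right by one sweep on a temporary copy of $\bw$. The number of nonzero entries in the image of $\by$ is $\dev_{\bw}(\bx,\by)$, which gives the count. To sample, draw a uniform vector with $j$ nonzero entries and invert the map.

(3) Consider an active step on a correct token $y$. Write $\phi_b$ and $p_b$ for the feature and the probability of token $b$ at this position, and put $\tilde p_b=p_b/(1-p_y)$ for $b\ne y$. These weights sum to one. Since $\nabla\log p_y=\sum_{b\ne y}p_b(\phi_y-\phi_b)$, the step adds $\eta\bg$ to $\bw$, where $\bg=\sum_{b\ne y}\tilde p_b(\phi_y-\phi_b)$. We have $\norm{\bg}\le2$ and $\ip{\bw^*}{\bg}\ge\gamma$. Also
\[
\ip{\bw}{\bg}=\sum_{b\ne y}\tilde p_b\log\frac{p_y}{p_b}=\log\frac{p_y}{1-p_y}+\sum_{b\ne y}\tilde p_b\log\frac1{\tilde p_b}\le\log\frac1\delta+\log k=\eta.
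\]
So the step increases $\ip{\bw^*}{\bw}$ by at least $\eta\gamma$ and $\norm{\bw}^2$ by at most $2\eta^2+4\eta^2$. After $U$ active steps from $\bzero$ we get $U\eta\gamma\le\norm{\bw}\le\eta\sqrt{6U}$, that is, $U\le6d$.\qed

\subsection{Proof of Proposition~\ref{prop:pre}}

Let $\bx_0,\dots,\bx_{n-1}$ be the labeled contexts. Lemma~\ref{lem:sweep} gives $\sum_{t<n}\dev_{\bw_t}(\bx_t,\by_t^*)\le6d$. As $\bx_t$ is independent of $\bw_t$, a fresh context satisfies $\E[\dev_{\bw_\tau}(\bx,\by^*(\bx))]\le6d/n$. The support of $q^{(j)}$ has $V(j)$ elements, so the event in question is $\{\dev_{\bw_\tau}(\bx,\by^*(\bx))\ge j+1\}$. Markov's inequality gives the bound. Finally, the number of deviations is at most $N$. It is also at most $6d$, by Lemma~\ref{lem:sweep}(3) applied to the first $\tau$ sweeps followed by a sweep over $\by^*(\bx)$.\qed

\subsection{Proof of Theorem~\ref{thm:cond}}

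We first bound the normalizing constant of $\nu_t$. By Lemma~\ref{lem:sweep}(2), it equals
\[
W(m)=\sum_{j=0}^{J(m)-1}\binom Nj\frac{(k-1)^j}{j+1}.
\]

\begin{lemma}\label{lem:normalizer}
For $1\le m'\le m\le k^N$, we have $W(m)\le2H(m)$ and $H(m')\le4H(m)$.
\end{lemma}
\begin{proof}
Let $r=J(m)-1\le N$, so that $V(r)\le m$. For $j\le r$, write $\binom Nj(k-1)^j=\binom rjc_j$, where $c_j=(k-1)^j\prod_{i=0}^{j-1}\frac{N-i}{r-i}$ is nondecreasing in $j$. Let $B$ be binomial with parameters $r$ and $1/2$. Then $\E[1/(B+1)]=(2^{r+1}-1)/((r+1)2^r)\le2/(r+1)$. A nondecreasing and a nonincreasing function of $B$ have nonpositive covariance, so
\[
W(m)=2^r\,\E\Big[\frac{c_B}{B+1}\Big]\le2^r\,\E[c_B]\cdot\frac2{r+1}=\frac{2V(r)}{J(m)}\le2H(m).
\]
The second claim is clear if $J(m')=J(m)$. Otherwise $j=J(m')$ satisfies $1\le j\le r$, and
\[
H(m')\le\frac{V(j)}j\le\frac{2V(j)}{j+1}\le2W(m)\le4H(m).\qedhere
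\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Abbreviate $J=J(m)$ and $H=H(m)$. Let
\[
j_t=\dev_{\bw_t}(\bx_t,\by_t^*),\qquad u_t=\act_{\bw_t}(\bx_t,\by_t^*),\qquad B_t=\I[\bx_t\in\cE,\ u_t\ge1].
\]
These are determined by $\bw_t$ and $\bx_t$. Let $A_t$ be the number of active steps applied to the weights in round $t$. It equals $u_t$ if a reward is found, and $0$ otherwise. By Lemma~\ref{lem:sweep}(3), $\sum_tA_t\le6d$.

\emph{Progress in one round.} Suppose $B_t=1$. If $j_t<J$, Lemma~\ref{lem:normalizer} gives $\frac12\nu_t(\by_t^*)\ge1/(4H(j_t+1))$. If $j_t\ge J$, then $\frac14q(\by_t^*\mid\bx_t)\ge1/(4HJ)\ge1/(4H(j_t+1))$. Since $j_t+1\le u_t+1\le2u_t$, in both cases
\[
\mu_t(\by_t^*)\ge\beta_t\coloneqq\frac1{8Hu_t}.
\]
A reward is then found with probability at least $1-e^{-M\beta_t}\ge M\beta_t/(1+M\beta_t)=M/(M+8Hu_t)$. Multiplying by $u_t\ge1$ shows that, in every round,
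\begin{equation}\label{eq:progress}
\E[A_t\mid\bw_t,\bx_t]\ge\frac{M}{M+8H}\,B_t.
\end{equation}
Summing over $t$ yields
\begin{equation}\label{eq:bad}
\E\sum_{t<T}B_t\le6d\Big(1+\frac{8H}M\Big).
\end{equation}

\emph{Error.} By Lemma~\ref{lem:sweep}(1),
\[
(1-p_{\bw_t}(\by_t^*\mid\bx_t))\,\I[\bx_t\in\cE]\le B_t+N\delta=B_t+\frac1{4T}.
\]
Since $\bx_t$ is independent of $\bw_t$, we may replace it by a fresh context in the expectation of the left side. Averaging over $t$ and using \eqref{eq:bad} and $d\ge1$ gives \eqref{eq:conderr}.

\emph{Queries.} If $u_t=0$, then $\mu_t(\by_t^*)\ge\frac14(1-N\delta)\ge\frac3{16}$, so the round makes at most $16/3\le6$ queries in expectation. Every other round has $B_t=1$ or $\bx_t\notin\cE$, and makes at most $M$ queries. Together with \eqref{eq:bad}, this gives \eqref{eq:condq}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:cond}, and write $H=H(m)$. If $\alpha^{-1}\le L$, then $1-\pi\le(1-\theta)\varepsilon$ by \eqref{eq:cover}. Otherwise $\pi=1$, because $\by^*(\bx)\in\cF(\bx)$ and $|\cF(\bx)|\le L=m$. By \eqref{eq:conderr} and the choice of $T$, the error is at most $\theta\varepsilon+(1-\pi)\le\varepsilon$.

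For the queries, note that $M\le2H$ and $T\le2d(7+48H/M)/(\theta\varepsilon)$. Hence \eqref{eq:condq} gives
\[
Q\le6T+60dH+\frac{2d(7M+48H)}\theta\le6T+\frac{184dH}\theta.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:L}}

The following construction is used here and in Appendix~\ref{app:lower}.

\begin{lemma}[Sparse Features]\label{lem:sparse}
On any finite set of contexts there is a feature map with the following property. Every labeling $\by^*$ that has at most $(d-1)/4$ tokens different from $1$, counted over all contexts, satisfies Assumption~\ref{as:margin}. If $d\ge5$, this includes every labeling with at most $d/5$ such tokens.
\end{lemma}
\begin{proof}
Take orthonormal vectors $\be_0$ and $\be_{\bx,i,b}$, for all contexts $\bx$, positions $i$ and tokens $b\ne1$. Let $\phi(\bx,\by_{1:i})$ be $\be_0$ if $y_i=1$, and $\be_{\bx,i,y_i}$ otherwise. Put
\[
\bw^*=\gamma\be_0+2\gamma\sum_{(\bx,i):\,y_i^*(\bx)\ne1}\be_{\bx,i,y_i^*(\bx)}.
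\]
Token $1$ always has score $\gamma$. Any other token has score $2\gamma$ if it is correct and $0$ if it is not. So the margin is $\gamma$, and $\norm{\bw^*}^2\le\gamma^2(1+(d-1))=1$.
\end{proof}

\paragraph{Part 1.}
Lemma~\ref{lem:sparse} with one context gives $L\ge V(\lfloor(d-1)/4\rfloor)$. Conversely, let $\by$ be feasible for $\bx$. Lemma~\ref{lem:sweep}, applied to the instance with the single context $\bx$ and label $\by$, gives $\dev_{\bzero}(\bx,\by)\le6d$. There are $V(\lfloor6d\rfloor)$ such responses.

Now let $5\le d\le N$. The integer $j=\lfloor(d-1)/4\rfloor$ satisfies $d/9\le j\le d/2$, so
\[
V(j)\ge\binom Nj(k-1)^j\ge\Big(\frac{Nk}{2j}\Big)^j\ge\Big(\frac{Nk}d\Big)^{d/9}.
\]
For $j=\lfloor6d\rfloor\ge ed$, we have $V(j)\le(eNk/j)^j\le(Nk/d)^{6d}$ if $j\le N$. If $j>N$, then $V(j)=k^N\le k^{6d}\le(Nk/d)^{6d}$.

\paragraph{Part 2: Normalization.}
Drop the context from the notation, and write $\Delta=\Delta(\gamma)$. After scaling weights by $2/\gamma$, a response is feasible exactly when some $\bv$ with $\norm{\bv}^2\le4d$ has margin $2$ along it. Let $f(s)=s+4s/(s-1)$ for $s>1$, so that $s_{j+1}=f(s_j)$. Since $f'(s)=1-4/(s-1)^2$, the function $f$ has minimum value $f(3)=s_1$ and is increasing on $[3,\infty)$.

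\paragraph{Part 2: Lower Bound.}
Take orthonormal vectors $\be_0,\dots,\be_N$. For a sequence over $\{1,2\}$ whose $2$'s are at positions $i_1<\dots<i_j$, define its vector to be
\[
\sqrt{s_0}\,\be_0+\sum_{l=1}^j\sqrt{s_l-s_{l-1}}\,\be_{i_l}.
\]
This vector has squared norm $s_j$. Given a prefix $\by_{1:i-1}\in\{1,2\}^{i-1}$ with vector $\bv$ and $s=\norm{\bv}^2$, define the unit vector $\bz=\bv/s-\sqrt{1-1/s}\,\be_i$ and set
\[
\phi(\by_{1:i-1},1)=\bz,\qquad\phi(\by_{1:i-1},2)=-\bz,\qquad\phi(\by_{1:i-1},b)=-\be_0\quad(b\ge3).
\]
All remaining features are zero.

Let $\by\in\{1,2\}^N$ have vector $\bv'$, and fix a position $i$, with $\bv$, $s$ and $\bz$ as above. The difference $\bv'-\bv$ is supported on the coordinates $i,\dots,N$. Its $i$th coordinate is $0$ if $y_i=1$ and $\sqrt{4s/(s-1)}$ if $y_i=2$. Hence $\ip{\bv'}{\bz}=1$ in the first case and $\ip{\bv'}{\bz}=1-2=-1$ in the second. Under $\bv'$, the token $y_i$ has score $1$, the other token in $\{1,2\}$ has score $-1$, and the remaining tokens have score $-\sqrt3$. So $\bv'$ has margin $2$ along $\by$. If $\by$ has at most $\Delta$ entries equal to $2$, then $\norm{\bv'}^2\le s_\Delta\le4d$ and $\by$ is feasible. There are $\sum_{j\le\Delta}\binom Nj$ such responses.

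\paragraph{Part 2: Upper Bound.}
Since $s_{\Delta+1}>4d$, we can fix $\rho\in(0,1)$, depending only on $\gamma$, with $\rho^2s_{\Delta+1}>4d$. Consider any feature map and any feasible $\by$. Let $\mathcal C_i$ be the closed convex set of vectors with margin $2$ along $\by_{1:i}$, where $\mathcal C_0=\R^D$. Let $\bv_i$ be its point of minimum norm, and put $\sigma_i=\norm{\bv_i}^2\le4d$ and $\bh_i=\bv_i-\bv_{i-1}$. As $\bv_i\in\mathcal C_{i-1}$, the optimality of $\bv_{i-1}$ gives
\begin{equation}\label{eq:proj}
\ip{\bh_i}{\bv_{i-1}}\ge0\qquad\text{and hence}\qquad\sigma_i\ge\sigma_{i-1}+\norm{\bh_i}^2.
\end{equation}
At position $i$, let $\bz_{ab}=\frac12(\phi(\by_{1:i-1},a)-\phi(\by_{1:i-1},b))$. Then $\norm{\bz_{ab}}\le1$, and $\ip{\bv_i}{\bz_{y_ib}}\ge1$ for all $b\ne y_i$. Call a token $a$ \emph{favored} if $\ip{\bv_{i-1}}{\bz_{ab}}\ge\rho$ for all $b\ne a$. At most one token is favored, and which one depends only on $\by_{1:i-1}$. Call position $i$ \emph{free} if no token is favored, and a \emph{jump} if a token other than $y_i$ is favored.

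At a free position, some $b\ne y_i$ has $\ip{\bv_{i-1}}{\bz_{y_ib}}<\rho$, so $\norm{\bh_i}>1-\rho$. By \eqref{eq:proj}, there are at most $C_\gamma\coloneqq\lfloor4d/(1-\rho)^2\rfloor$ free positions.

At a jump with favored token $a$, let $\bz=\bz_{ay_i}$ and $c=\ip{\bv_{i-1}}{\bz}\ge\rho$. In particular $\sigma_{i-1}>0$. Write $\bz=(c/\sigma_{i-1})\bv_{i-1}+\bz_\perp$, where $\bz_\perp$ is orthogonal to $\bv_{i-1}$. Then $\norm{\bz_\perp}^2\le1-\rho^2/\sigma_{i-1}$. Using $\ip{\bv_i}{\bz}\le-1$ and \eqref{eq:proj},
\[
\ip{\bh_i}{\bz_\perp}\le\ip{\bh_i}{\bz}\le-1-c\le-2\rho.
\]
Therefore $\bz_\perp\ne\bzero$, so $\sigma_{i-1}>\rho^2$, and Cauchy--Schwarz gives $\norm{\bh_i}^2\ge4\rho^2/(1-\rho^2/\sigma_{i-1})$. By \eqref{eq:proj},
\[
\sigma_i/\rho^2\ge f(\sigma_{i-1}/\rho^2).
\]
The sequence $(\sigma_i)$ is nondecreasing, $f\ge s_1$ everywhere, and $f$ is increasing on $[3,\infty)$. By induction, $\sigma_i\ge\rho^2s_j$ after the $j$th jump. By the choice of $\rho$, there are at most $\Delta$ jumps.

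Encode $\by$ by two objects. The first is the vector in $\{0,\dots,k-1\}^N$ that equals $y_i-a\bmod k$ at each jump, where $a$ is the favored token, and $0$ elsewhere. The second is the list of tokens at the free positions, in order, padded to length $C_\gamma$. These determine $\by$ from left to right, because the decoded prefix determines whether the next position is free and, if it is not, which token is favored. Thus $L\le k^{C_\gamma}V(\Delta)$.

\paragraph{Part 2: Size of the Degree.}
We have $s_j=3+4j+\sum_{l<j}4/(s_l-1)$. In particular $s_l-1\ge4l+2$, which gives $4j\le s_j\le4j+\log j+\cO(1)$ for $j\ge1$. It follows that $4/(s_l-1)=1/l+\cO(\log(l+1)/l^2)$ for $l\ge1$, and so $s_j=4j+\log j+\cO(1)$. Solving $s_\Delta\le4d<s_{\Delta+1}$ gives $\Delta=d-\frac14\log d+\cO(1)$.\qed

\subsection{Running the Algorithm without Knowing $L$}\label{app:impl}

Call a prefix feasible if some vector in the unit ball has margin $\gamma$ along it. This is decided by one convex quadratic program. There are at most $L(i,k,\gamma)$ feasible prefixes of length $i$. Moreover $L(i,k,\gamma)\le L(i+1,k,\gamma)$. Indeed, extend any feature map by setting $\phi(\by_{1:i},b)=\phi(\by_{1:i-1},b)$. Then each feasible $\by_{1:i}$ extends to the feasible sequence $(\by_{1:i},y_i)$.

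Given $\bx$, list its feasible prefixes in order of length. If some length has more than $\alpha^{-1}$ of them, stop and use $q_0$ with $m_{\bx}=\alpha^{-1}$. In this case $\alpha^{-1}<L$. Otherwise the listing produces $\cF(\bx)$, and we use $\Unif(\cF(\bx))$ with $m_{\bx}=|\cF(\bx)|$. In both cases $m_{\bx}\le m=\alpha^{-1}\wedge L$, and at most $Nkm$ programs are solved.

Run the round of Algorithm~\ref{alg:or} on $\bx$ with parameter $m_{\bx}$ and budget $\lceil H(m_{\bx})\rceil$. The chosen policy gives $\by^*(\bx)$ probability at least $1/m_{\bx}$ unless $q_0(\by^*(\bx)\mid\bx)<\alpha$. Inequality \eqref{eq:progress} concerns a single round, so it still holds, with a factor of at least $1/9$. Hence $\E\sum_tB_t\le54d$. Every budget is at most $\lceil4H(m)\rceil$ by Lemma~\ref{lem:normalizer}. As in the proofs above, the error is at most $(1-\theta)\varepsilon+55d/T$, and $Q\le6T+\lceil4H(m)\rceil(54d+\varepsilon T)$. This gives \eqref{eq:main}.

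\section{Proofs of Section~\ref{sec:process}}\label{app:process}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
Let $\cE$ be the set of contexts on which $q$ gives every correct token probability at least $1/M$, given the correct prefix. Then $\Prob(\bx\notin\cE)\le(1-\theta)\varepsilon$. The steps applied to $\bw$ in one round form a sweep over a prefix of the correct response. So the whole run has at most $6d$ active steps.

Call one execution of lines 2 and 3 a \emph{repair}. On $\cE$, a repair succeeds with conditional probability at least $1-(1-1/M)^M\ge1/2$. In a successful repair at position $i$, the weights follow the temporary copy through position $i-1$. Hence the wrong token $y_i$ is the default at position $i$, and the step on the correct token is active. There are thus at most $6d$ successful repairs.

Let $B_t=\I[\bx_t\in\cE,\ \act_{\bw_t}(\bx_t,\by_t^*)\ge1]$, and suppose that $B_t=1$. If the first query of the round is rewarded, the whole sweep is applied, and it contains an active step. Otherwise the first repair produces an active step with probability at least $1/2$. Therefore $\E\sum_tB_t\le12d$. As in the proof of Theorem~\ref{thm:cond}, the error is at most $(1-\theta)\varepsilon+(12d+1/4)/T\le\varepsilon$.

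If $\act_{\bw_t}(\bx_t,\by_t^*)=0$, the correct response consists of default tokens, and the round has no repair. Every other round has $B_t=1$ or $\bx_t\notin\cE$, and contains at most one failed repair. The expected number of repairs is therefore at most $6d+12d+\varepsilon T$. A repair, together with the failed query that precedes it, uses at most $1+\lceil\log_2N\rceil+M$ queries. Each round has at most one further query. Hence
\[
Q\le T+(18d+\varepsilon T)(1+\lceil\log_2N\rceil+M),
\]
and substituting $T$ and $M$ gives the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

In each construction, the features, the context distribution and the base model are fixed, and only the labels are random. A lower bound on the average cost over the labels then holds for some labeling. We treat the learner's prediction on a context as one draw from its output policy, which leaves the error unchanged. The reduction to a guessing game follows~\cite{mhe}. We need a version for an adaptively chosen number of questions.

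\begin{lemma}\label{lem:guess}
Let $Z_1,\dots,Z_I$ be independent and uniform on a set of size $K\ge2$. A randomized algorithm adaptively asks yes/no questions, each about a single $Z_a$, and outputs guesses $\hat Z_1,\dots,\hat Z_I$. Let $R_a$ be the number of questions about $Z_a$.
\begin{enumerate}
\item If every question is an equality test ``$Z_a=z$?'', then $\Prob(\hat Z_a\ne Z_a)\ge\frac12-3\,\E[R_a]/K$.
\item For arbitrary questions, $\Prob(\hat Z_a\ne Z_a)\ge\frac12-\E[R_a]/\lfloor\log_2K\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the internal randomness and on all variables except $Z_a$. The algorithm becomes a decision tree for $Z_a$. For part 1, let $\ell=\lfloor K/2\rfloor\ge K/3$. List the values tested along the branch on which every answer is no, followed by the final guess on that branch. If $R_a<\ell$ and $\hat Z_a=Z_a$, then $Z_a$ is among the first $\ell$ entries of this list. For part 2, let $\ell=\lfloor\log_2K\rfloor$. The tree has at most $2^{\ell-1}\le K/2$ leaves of depth less than $\ell$. In both cases $\Prob(\hat Z_a=Z_a,\,R_a<\ell)\le1/2$. Markov's inequality gives $\Prob(R_a\ge\ell)\le\E[R_a]/\ell$, and the claims follow.
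\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{The Cost of Finding Errors.}
We use a union of singletons, as in lower bounds for active learning~\cite{hy}. Let $I=\lfloor d/5\rfloor\ge d/10$ and $K=\lfloor1/(4\varepsilon)\rfloor$. Then $K\ge2$ and $K\ge1/(6\varepsilon)$. Let $\mathcal D$ be uniform on contexts $\bx_{a,b}$ with $a\in[I]$ and $b\in[K]$. Draw $Z_1,\dots,Z_I$ independently and uniformly from $[K]$. The label of $\bx_{a,b}$ is $(2,1,\dots,1)$ if $b=Z_a$, and $\ones$ otherwise. Assumption~\ref{as:margin} holds by Lemma~\ref{lem:sparse}. The base model is uniform on these two responses, so its likelihood is $1/2\ge\alpha$.

Reveal the label of a context to the learner the first time that context is queried. This amounts to one equality test, and it answers all queries on that context. Let $R$ be the number of labels revealed, so that $\E[R]\le Q\wedge T$. Let $\hat Z_a$ be the smallest $b$ for which the prediction on $\bx_{a,b}$ differs from $\ones$, or $1$ if there is none. If $\hat Z_a\ne Z_a$, then some prediction in group $a$ is wrong. By Lemma~\ref{lem:guess}(1),
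\[
\varepsilon\ge\frac1{IK}\sum_{a=1}^I\Prob(\hat Z_a\ne Z_a)\ge\frac1K\Big(\frac12-\frac{3\,\E[R]}{IK}\Big).
\]
Since $\varepsilon K\le1/4$, we obtain
\begin{equation}\label{eq:verify}
\E[R]\ge\frac{IK}{12}\ge\frac d{720\,\varepsilon}.
\end{equation}
So both $Q$ and $T$ are $\Omega(d/\varepsilon)$.

\paragraph{The Cost of Exploration.}
Let $J=J(m)$ and $H=H(m)$, and now put $K=\lfloor m\rfloor$. Since $\alpha\le1/2$ and $L\ge V(1)\ge2$, we have $K\ge2$ and $K\ge2m/3$. We use \emph{hard} contexts $\bx_1,\dots,\bx_I$ of equal mass and of total mass $\lambda\ge8\varepsilon$. Their labels are independent and uniform on a set $\mathcal S$ of $K$ responses. On them the base model is $\Unif(\mathcal S)$, whose likelihood is $1/K\ge\alpha$. Any remaining mass goes to an \emph{easy} context $\bx_0$ with a fixed label, which the base model outputs with probability one. There are two cases.
\begin{itemize}
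\item Suppose $J\le d/5$. Take $I=\lfloor d/(5J)\rfloor$ and $\lambda=8\varepsilon$. Choose $\mathcal S$ inside the Hamming ball of radius $J$ around $\ones$, which has $V(J)\ge K$ elements, and give $\bx_0$ the label $\ones$. At most $IJ\le d/5$ tokens differ from $1$, so Lemma~\ref{lem:sparse} applies.
\item Suppose $J>d/5$. Take $I=1$, give $\bx_1$ features with $|\cF(\bx_1)|=L$, and choose $\mathcal S\subseteq\cF(\bx_1)$. If $m>L/k$, take $\lambda=1$ and omit $\bx_0$. Assumption~\ref{as:margin} then holds by the definition of feasibility. If $m\le L/k$, the pigeonhole principle lets us choose $\mathcal S$ so that its responses share their first token $c$. Take $\lambda=8\varepsilon$, give $\bx_0$ the label $(c,\dots,c)$, and let $\phi(\bx_0,\by_{1:i})$ be the feature of the one-token prefix $(y_i)$ at $\bx_1$. Any vector with margin $\gamma$ along a response in $\mathcal S$ also has margin $\gamma$ on $\bx_0$, so Assumption~\ref{as:margin} again holds.
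\end{itemize}
In both cases $I\ge d/(10J)$. An outcome query on a hard context is an equality test. Let $Q_{\mathrm h}\le Q$ be the expected number of these queries. Lemma~\ref{lem:guess}(1) gives $\varepsilon\ge\lambda(\frac12-3Q_{\mathrm h}/(IK))$. As $\varepsilon/\lambda\le1/8$,
\[
Q_{\mathrm h}\ge\frac{IK}8\ge\frac{dm}{120J}=\frac{dH}{120}.
\]
The worst case over the two constructions therefore has $Q\gtrsim d/\varepsilon+dH$.

Finally, if $J\le d/5$ or $m\le L/k$, then $\lambda=8\varepsilon$. A learner with budget $M$ then has $Q_{\mathrm h}\le8\varepsilon TM$, so $T\gtrsim dH/(\varepsilon M)$. Together with \eqref{eq:verify}, this proves the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:lbprocess}}

In the construction behind \eqref{eq:verify}, the base model gives each correct token probability at least $1/2$, and a revealed label also answers all process queries on its context. So $Q\wedge T\gtrsim d/\varepsilon$.

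For the other two terms, let $\mathcal D$ be uniform on $I=\lfloor d/5\rfloor$ contexts $\bx_1,\dots,\bx_I$. Each label below has at most one token different from $1$, so Lemma~\ref{lem:sparse} applies.

First let $K=\lfloor\alpha^{-1}\wedge k\rfloor\ge2$, and give $\bx_a$ the label $(Z_a,1,\dots,1)$, with the $Z_a$ independent and uniform on $[K]$. The base model draws its first token uniformly from $[K]$ and then outputs $1$'s. Each process query is answered by at most one equality test. Lemma~\ref{lem:guess}(1) gives $\frac18\ge\frac12-3Q/(IK)$, so $Q\ge IK/8\gtrsim d(\alpha^{-1}\wedge k)$.

Next let $N\ge2$. Give $\bx_a$ the label that has a $2$ at position $Z_a$ and $1$'s elsewhere, with the $Z_a$ independent and uniform on $[N]$. The base model draws every token uniformly from $\{1,2\}$. A process query on $\bx_a$ is a yes/no question about $Z_a$. Lemma~\ref{lem:guess}(2) gives $\frac18\ge\frac12-Q/(I\lfloor\log_2N\rfloor)$, so $Q\gtrsim d\log N$.

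The largest of the three bounds is at least a third of their sum.\qed

\subsection{Proof of Theorem~\ref{thm:joint}}

\paragraph{Upper Bound.}
Let $q=q^{(j_+)}$ be the policy of Proposition~\ref{prop:pre}, and let $m=V(j_+)$. Since $V$ is strictly increasing on $\{0,\dots,N\}$, we have $H(m)=V(j_+)/j_+$. The covered mass $\pi$ of Theorem~\ref{thm:cond} now depends on the pre-training run. If $j_+=\lfloor12G\rfloor$, Proposition~\ref{prop:pre} gives $\E[1-\pi]\le6d/(12Gn)=\varepsilon/2$. Otherwise it gives $\pi=1$. Apply Theorem~\ref{thm:cond} conditionally on the pre-training run, with $M=\lceil H(m)\rceil$ and $T=\lceil110d/\varepsilon\rceil$, and then take expectations. The error is at most $55d/T+\varepsilon/2\le\varepsilon$, and $Q\lesssim d/\varepsilon+dH(m)$.

\paragraph{Lower Bound.}
In the construction behind \eqref{eq:verify}, each labeled sample reveals at most one more label. Hence $Q+n\ge d/(720\varepsilon)$. Since $n=d/(G\varepsilon)\le d/(1440\varepsilon)$, we get $Q\ge d/(1440\varepsilon)$.

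For the second term, let $j=j_-\ge1$ and $I=\lfloor d/(5j)\rfloor$. Then $I\ge d/(10j)\ge32d/G=32n\varepsilon$. Take $I$ hard contexts, each of mass $8\varepsilon/I$, whose labels are independent and uniform on the Hamming ball of radius $j$ around $\ones$. Put the remaining mass on a context with label $\ones$. Lemma~\ref{lem:sparse} applies. A given hard context occurs among the labeled samples with probability at most $8n\varepsilon/I\le1/4$. Condition on the labeled samples, and apply Lemma~\ref{lem:guess}(1) to the hard contexts that do not occur among them. After averaging, the prediction on hard context $a$ is wrong with probability at least $\frac14-3\,\E[R_a]/V(j)$, where $R_a$ is the number of queries on it. Therefore
\[
\varepsilon\ge8\varepsilon\Big(\frac14-\frac{3Q}{IV(j)}\Big),\qquad\text{so}\qquad Q\ge\frac{IV(j)}{24}\ge\frac{d\,V(j)}{240\,j}.
\]
Taking the worse of the two constructions completes the proof.\qed

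\end{document}
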